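# A ONE-STEP PROOF OF ASYMPTOTIC REGULARITY, WITH APPLICATION TO THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $A$ be a maximal monotone operator in a real Hilbert space. By Minty's theorem [11], the proximal mapping $P=(I+A)^{-1}$ is single-valued and defined on the whole space, and $T=2P-I$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. The fixed points of $P$ are the solutions of $0\in Ax$. The proximal point algorithm (see Rockafellar [13]) looks for such a solution by constructing points $z_n$ with
$$\|z_{n+1}-Pz_n\|\le\varepsilon_n,\qquad \sum\varepsilon_n<\infty .$$

The same scheme makes sense for $P=\lambda I+(1-\lambda)T$, where $0<\lambda<1$ and $T$ is a nonexpansive self-mapping of a convex set in any normed space. Muu and Khang [12, Theorem 2] proved that the algorithm, stopped if it reaches a fixed point, converges strongly whenever $P$ has a fixed point and $(I-P)^{-1}$ is upper semi-continuous at $0$. The difficulty lies in showing that $z_n-Pz_n\to0$. They do this in two stages. First they prove asymptotic regularity of the exact iteration on bounded convex sets [12, Theorem 1], and then they compare the inexact iteration with exact ones [12, Lemma 1].

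Asymptotic regularity in arbitrary normed spaces goes back to Ishikawa [9] and Edelstein and O'Brien [5], after work in uniformly convex spaces (see Browder and Petryshyn [3]). Further proofs and extensions are due to Goebel and Kirk [6], Suzuki [14], Hester and Morales [7] and, recently, Wihler [15, Lemma 4.2]. The standard argument, in its several versions, follows the iteration through a block of $k$ steps. It obtains an estimate whose error term grows exponentially with $k$, and then chooses $k$, an accuracy and the position of the block so as to contradict boundedness. A longer, combinatorial and probabilistic approach gives rates of convergence as well: see Baillon and Bruck [1], Cominetti, Soto and Vaisman [4] and, for inexact iterations, Bravo, Cominetti and Pavez-Signé [2].

In this paper we give a proof that examines a single step of the iteration. To a bounded sequence of iterates we attach a bounded real function $f$ on $[0,\infty)$. One application of the triangle inequality gives
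$$\inf f\le\inf f-\limsup\|z_{n+1}-z_n\|,$$
which ends the proof. It uses no induction, no blocks, no choice of small constants and no linear functionals. It does not use monotonicity of the step lengths either, so errors tending to zero are covered at no extra cost. The contribution is this argument, which we have not found in the literature. The statement it proves is known, and we obtain no rate.

Section 1 contains the argument. In Section 2 we deduce the theorem of Muu and Khang, with neither completeness nor closedness assumed, and determine what happens if the algorithm is not stopped. We also give short proofs of their other convergence results. No outside result is used, except Minty's theorem in the Hilbert space statements.

## 1. ASYMPTOTIC REGULARITY OF AVERAGED MAPPINGS

Throughout, $X$ is a normed space, $D$ is a subset of $X$, and $0<\lambda<1$. A mapping $P:D\to D$ is *asymptotically regular* if $\|P^{n+1}x-P^nx\|\to0$ for each $x\in D$.

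**THEOREM 1.** *Let $T:D\to X$ be nonexpansive and let $P=\lambda I+(1-\lambda)T$. If $\{z_n\}$ is a bounded sequence in $D$ with $z_{n+1}-Pz_n\to0$, then $z_n-z_{n+1}\to0$, and hence $z_n-Pz_n\to0$.*

*In particular, if $D$ is bounded and convex and $T(D)\subset D$, then $P$ is a nonexpansive and asymptotically regular self-mapping of $D$.*

*Proof.* Put $d_n=z_n-z_{n+1}$ and $r=\limsup\|d_n\|<\infty$. Since
$$d_{n+1}=Pz_n-Pz_{n+1}+o(1)=\lambda d_n+(1-\lambda)(Tz_n-Tz_{n+1})+o(1)$$
and $T$ is nonexpansive, we have
$$\limsup\|d_{n+1}-\lambda d_n\|\le(1-\lambda)r. \tag{1}$$

For $t\ge0$ define
$$f(t)=\limsup_{n\to\infty}\|z_n+td_n\|-tr .$$
By the triangle inequality, $|f(t)|\le\sup_n\|z_n\|$, so $\inf f$ is finite.

Given $s\ge0$, let $t=(s+1)/\lambda$. Since $z_{n+1}=z_n-d_n$,
$$z_{n+1}+td_{n+1}=(z_n+sd_n)+t(d_{n+1}-\lambda d_n). \tag{2}$$
Taking norms and upper limits, and using (1), we get
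$$f(t)+tr\le f(s)+sr+t(1-\lambda)r=f(s)+(t-1)r .$$
Thus $f(t)\le f(s)-r$. As $s$ was arbitrary, $\inf f\le\inf f-r$, and so $r=0$.

For the last assertion, $P$ maps $D$ into itself by convexity and is nonexpansive by the triangle inequality. Apply the first assertion to $z_n=P^nx$. ∎

**Remark 1.** The last assertion is Theorem 1 of [12], and the first can also be deduced from Suzuki's lemma [14, Lemma 2.2]. Estimate (1) is the usual starting point, and identity (2) is related to the classical proof as follows. Summing (2) along $t_0=0$, $t_j=(t_{j-1}+1)/\lambda$ gives the $k$-step expansion on which Ishikawa's argument rests (see [9] and [15, Lemma 4.2]). The new step is to introduce $f$ and take its infimum. This makes the expansion, its estimation and the subsequent choice of parameters unnecessary.

## 2. STRONG CONVERGENCE OF THE ITERATES

From now on $D$ is convex, $T:D\to D$ is nonexpansive, and
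$$P=\lambda I+(1-\lambda)T,\qquad Q=I-P,\qquad F=Q^{-1}(0).$$
Thus $F$ is the fixed point set of $P$, and it is closed in $D$. By a *proximal sequence* we mean a sequence $\{z_n\}$ in $D$ such that $\|z_{n+1}-Pz_n\|\le\varepsilon_n$ for all $n$, where $\sum\varepsilon_n<\infty$.

A multi-valued mapping $G$ is *upper semi-continuous at* $0$ if every open set containing $G(0)$ contains $G(w)$ for all $w$ of sufficiently small norm.

We first combine Theorem 1 with the standard quasi-Fejér inequality.

**LEMMA 1.** *Suppose that $F\ne\emptyset$, and let $\{z_n\}$ be a proximal sequence. Then $\{z_n\}$ is bounded and $Qz_n\to0$. If a subsequence converges to a point $p\in F$, then $z_n\to p$.*

*Proof.* For every $p\in F$ we have $\|z_{n+1}-p\|\le\|Pz_n-Pp\|+\varepsilon_n\le\|z_n-p\|+\varepsilon_n$. Hence
$$\|z_m-p\|\le\|z_n-p\|+\sum_{k\ge n}\varepsilon_k\qquad(m\ge n). \tag{3}$$
So the sequence is bounded, and Theorem 1 gives $Qz_n\to0$. If a subsequence converges to $p$, the right side of (3) tends to $0$ along it, and therefore $z_m\to p$. ∎

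**THEOREM 2.** *Suppose that*

*(i) $F\neq\emptyset$;*

*(ii) $Q^{-1}$ is upper semi-continuous at $0$.*

*Then every proximal sequence either converges strongly to a point of $F$ or lies in $F$ from some index on. In particular, the algorithm, stopped if it reaches a fixed point of $P$, either terminates at a fixed point or converges strongly to one.*

*Without stopping, every proximal sequence is a Cauchy sequence. It converges to a point of $F$ whenever $F$ is complete, for instance when $D$ is closed and $X$ is a Banach space.*

*Proof.* Let $C$ be the closure in $X$ of the set of those terms $z_n$ that do not belong to $F$.

If $C$ contains a point $p\in F$, then $p$ is a limit of terms different from $p$. It is therefore the limit of a subsequence, and $z_n\to p$ by Lemma 1.

Otherwise $X\setminus C$ is an open set containing $Q^{-1}(0)$. Since $Qz_n\to0$ by Lemma 1, condition (ii) gives $z_n\notin C$, and thus $z_n\in F$, for all large $n$. For these $n$ we have $\|z_{n+1}-z_n\|=\|z_{n+1}-Pz_n\|\le\varepsilon_n$. So the sequence is Cauchy, and it converges in $F$ if $F$ is complete. ∎

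**Remark 2.** Theorem 2 contains Theorem 2 of [12], whose proof also rests on the closure of the set of iterates. The stopping convention appears in that proof, though not in the statement, and it cannot simply be omitted. Take $X=\mathbb R$, $D=(0,1)$, $T=I$ and $z_n=\varepsilon_n=2^{-n}$. Then (i) and (ii) hold, but the proximal sequence $\{z_n\}$ has no limit in $D$. Theorem 2 shows that such a failure is possible only when all but finitely many iterates are already fixed points. Even then, the sequence converges in the completion of $D$ to a fixed point of the continuous extension of $P$.

The remaining convergence results of [12] follow from Lemma 1 and need no stopping convention.

**COROLLARY 1.** *If $X$ is finite-dimensional, $D$ is closed and $F\ne\emptyset$, then every proximal sequence converges to a point of $F$.*

*Proof.* The sequence is bounded, so a subsequence converges to some $p\in D$. Since $Q$ is continuous and $Qz_n\to0$, we have $p\in F$. Lemma 1 gives $z_n\to p$. ∎

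For the last two statements, $X$ is a real Hilbert space, $A$ is a maximal monotone operator in $X$, and $P=(I+A)^{-1}$. As recalled in the Introduction, this is the case $D=X$, $\lambda=\frac12$ of our setting, with $F=A^{-1}(0)$.

**COROLLARY 2.** *If $A^{-1}(0)\ne\emptyset$ and $A^{-1}$ is upper semi-continuous at $0$, then every proximal sequence converges strongly to a solution of $0\in Ax$.*

*Proof.* By the definition of $P$, we have $Pz_n\in A^{-1}(Qz_n)$, and $Qz_n\to0$ by Lemma 1. Applying upper semi-continuity to the open sets $\{x:\operatorname{dist}(x,F)<\delta\}$, we get $\operatorname{dist}(Pz_n,F)\to0$. Hence $\operatorname{dist}(z_n,F)\to0$. By (3),
$$\|z_m-z_n\|\le2\operatorname{dist}(z_n,F)+\sum_{k\ge n}\varepsilon_k\qquad(m\ge n).$$
So the sequence is Cauchy, and its limit lies in the closed set $F$. ∎

The compactness of $A^{-1}(0)$, assumed in [12, Corollary 2], is thus not needed.

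Theorem 3 of [12] assumes that $A$ is surjective and that $Q$ maps neighbourhoods of each point onto neighbourhoods of its image. Its proof there uses the generic single-valuedness of maximal monotone operators. The next theorem includes it and avoids that tool. We use instead the familiar test-point argument which shows that a monotone operator is single-valued wherever it is lower semi-continuous (compare Kenderov [8]).

**THEOREM 3.** *Suppose that $0\in Ap$ and that $Q$ maps every neighbourhood of $p$ onto a neighbourhood of $0$. Then every proximal sequence converges strongly to $p$.*

*Proof.* Since $P$ is nonexpansive, the Cauchy–Schwarz inequality gives $\langle Qx-Qy,x-y\rangle\ge0$ for all $x,y$. Fix $\delta>0$, and choose $\eta>0$ such that every vector of norm $\eta$ equals $Qu$ for some $u$ with $\|u-p\|\le\delta$.

Let $z\ne p$ satisfy $\|Qz\|\le\eta/2$, and take such a $u$ with $Qu=\eta(z-p)/\|z-p\|$. Then
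$$0\le\langle Qz-Qu,\,z-p\rangle+\langle Qz-Qu,\,p-u\rangle\le-\frac{\eta}{2}\|z-p\|+\frac{3\eta}{2}\,\delta ,$$
so $\|z-p\|\le3\delta$. Since $Qz_n\to0$ by Lemma 1, it follows that $\|z_n-p\|\le3\delta$ for all large $n$. ∎

For the origin of the averaged iteration treated here, see Krasnoselskii [10].

## REFERENCES

[1] J.-B. Baillon, R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math. 178 (1996), 51–81.

[2] M. Bravo, R. Cominetti, M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program. 175 (2019), 241–262; arXiv:1705.09340.

[3] F. E. Browder, W. V. Petryshyn, *The solution by iteration of nonlinear functional equations in Banach spaces*, Bull. Amer. Math. Soc. 72 (1966), 571–575.

[4] R. Cominetti, J. A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. 199 (2014), 757–772; arXiv:1206.4195.

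[5] M. Edelstein, R. C. O'Brien, *Nonexpansive mappings, asymptotic regularity and successive approximations*, J. London Math. Soc. 17 (1978), 547–554.

[6] K. Goebel, W. A. Kirk, *Iteration processes for nonexpansive mappings*, Contemp. Math. 21 (1983), 115–123.

[7] A. Hester, C. H. Morales, *Fixed point approximation under Mann iteration beyond Ishikawa*, Comment. Math. Univ. Carolin. 61 (2020), 265–275.

[8] P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math. 88 (1975), 61–69.

[9] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. 59 (1976), 65–71.

[10] M. A. Krasnoselskii, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk 10 (1955), no. 1, 123–127.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[12] Le Dung Muu, Do Ba Khang, *Asymptotic regularity and the strong convergence of the proximal point algorithm*, Acta Math. Vietnam. 8 (1983), no. 1.

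[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877–898.

[14] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. 305 (2005), 227–239.

[15] T. P. Wihler, *Weakly convergent fixed point iterations for weakly sequentially non-expansive mappings*, arXiv:2604.20471 (2026).
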